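\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vrf}{v_{\mathrm{ref}}}
\newcommand{\wrf}{\omega_{\mathrm{ref}}}
\newcommand{\thp}{\theta_{\mathrm{p}}}

\title{A short proof of local ultimate boundedness for an adaptive
mobile robot controller under longitudinal and lateral slip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wheel slip drives a mobile robot away from its reference trajectory.
Burghi, Iossaqui and Camino showed that an adaptive kinematic
controller keeps the pose and slip estimation errors locally uniformly
ultimately bounded when the lateral slip and the adaptation gains are
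small, and the longitudinal slip and the reference input vary slowly.
This work proves their theorem by differentiating one explicit
function, with no linearization, eigenvalue test or converse Lyapunov
theorem. As in the original result, the initial error, the lateral slip
and the rate of the longitudinal slip are small, the reference input
and slip parameters are bounded, and the reference moves forward with
its speed and both wheel speeds bounded away from zero. The proof
requires neither small adaptation gains nor slow variation of the
reference input, for which continuity is enough.
\end{abstract}

\section{Introduction}

A wheeled robot on loose or wet ground does not move as the rotation of
its wheels would suggest. Each wheel loses part of its speed to
longitudinal slip, and the body may also drift sideways. In a kinematic
description, both effects appear as perturbations of the velocities
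\citep{WangLow}. A differential-drive robot can make up for the first
by turning its wheels faster, but it has no input that acts directly
against the second. The natural goal is therefore to keep the tracking
error small.

For the slip-free robot, \citet{KimOh} gave a tracking law together
with a Lyapunov function. Constant longitudinal slip was treated
adaptively by \citet{Iossaqui}. \citet{Burghi21} then considered
time-varying longitudinal and lateral slip. Their main result,
Theorem~3.1 of that paper, is the uniform ultimate boundedness of the
pose and estimation errors. The same authors later extended the design
to a family of update rules \citep{Burghi24}.\footnote{This article is
cited from memory, and its text was not available for comparison.} More
recently, \citet{Sabouri} studied input-to-state stability under slip
for a different controller, obtained from linear matrix inequalities.

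The difficulty in the theorem of \citet{Burghi21} is that the
derivative of the Lyapunov function used in the design contains no
negative term in the estimation errors. Their proof consequently sets
that function aside. It linearizes the five-dimensional closed loop,
computes the characteristic polynomial, and verifies the
Li\'enard--Chipart conditions for small adaptation gains. It then
applies the theorem of \citet{Rosenbrock} on slowly varying systems,
followed by a linearization theorem, a converse Lyapunov theorem and
two perturbation lemmas from \citet{Khalil}.

The present proof keeps the design function and adds a cross term to
it. If the slip of a wheel is overestimated, that wheel turns too fast
and gains on its reference position. The product of the estimation
error and the lag of the wheel therefore decreases, and this supplies
the missing negative term. Beyond the basic existence theory for
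differential equations, no outside result is used. Two hypotheses of
the original theorem, small adaptation gains and a slowly varying
reference input, turn out to be unnecessary. The others are retained
and are listed in Section~\ref{sec:main}.

The use of an auxiliary function for this purpose is classical and goes
back to \citet{Matrosov}. The closest work in method is that of
\citet{Mazenc}, who build strict Lyapunov functions for adaptive
tracking under persistent excitation and use them to handle
time-varying parameters; see also \citet{Loria} and \citet{Rueda}. The
idea of multiplying the estimation error by the tracking error is taken
from this literature. The contribution here is the choice of that
product for the robot. It is formed wheel by wheel, which decouples the
two estimation errors. It is also weighted only by the sign of the
reference wheel speed, so that neither a derivative of the reference
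input nor an excitation integral appears.

Section~\ref{sec:model} recalls the robot model.
Section~\ref{sec:control} describes the controller, states the theorem
and proves it. Section~\ref{sec:conclusions} concludes.

\section{Kinematic model with wheel slip}\label{sec:model}

The model is that of \citet{Burghi21}. The robot has position
$(x_{\mathrm p},y_{\mathrm p})$, heading $\thp$, forward speed $v_x$
and angular speed $\omega$. With $\sigma(t)$ denoting the lateral slip,
it moves according to
\begin{equation}\label{eq:model}
  \dot x_{\mathrm p}=v_x(\cos\thp+\sigma\sin\thp),\qquad
  \dot y_{\mathrm p}=v_x(\sin\thp-\sigma\cos\thp),\qquad
  \dot\theta_{\mathrm p}=\omega .
\end{equation}
The wheels have radius $R$ and are a distance $b$ apart. They are
indexed by $j\in\{l,r\}$, and it is convenient to put $d_l=-b/2$ and
$d_r=b/2$. The control inputs are the wheel angular velocities
$\omega_j$. They determine the ground speeds $v_j$ of the wheels, and
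hence the motion, through
\begin{equation}\label{eq:wheels}
  v_j=\frac{R\,\omega_j}{a_j},\qquad
  v_x=\frac{v_l+v_r}{2},\qquad
  \omega=\frac{v_r-v_l}{b},
\end{equation}
where $a_j(t)\ge1$ are the unknown longitudinal slip parameters. In
particular, $v_j=v_x+d_j\omega$.

\section{Analysis of the adaptive kinematic control law}
\label{sec:control}

Section~\ref{sec:prelim} introduces the pose error and the slip-free
control law. Section~\ref{sec:main} adds the update rule and states the
theorem, whose proof occupies Sections~\ref{sec:dissipation}
and~\ref{sec:bound}. All norms are Euclidean.

\subsection{Preliminaries}\label{sec:prelim}

The reference pose
$(x_{\mathrm{ref}},y_{\mathrm{ref}},\theta_{\mathrm{ref}})$ solves
\eqref{eq:model} with $\sigma=0$ and with inputs $\vrf(t)$ and
$\wrf(t)$. The pose error is
\[
  e=\begin{pmatrix}e_1\\e_2\\e_3\end{pmatrix}
  =\begin{pmatrix}
    \cos\thp&\sin\thp&0\\-\sin\thp&\cos\thp&0\\0&0&1
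  \end{pmatrix}
  \begin{pmatrix}
    x_{\mathrm{ref}}-x_{\mathrm p}\\
    y_{\mathrm{ref}}-y_{\mathrm p}\\
    \theta_{\mathrm{ref}}-\thp
  \end{pmatrix},
\]
and differentiation gives
\begin{equation}\label{eq:error}
  \dot e_1=\vrf\cos e_3-v_x+e_2\omega,\qquad
  \dot e_2=\vrf\sin e_3-e_1\omega+\sigma v_x,\qquad
  \dot e_3=\wrf-\omega .
\end{equation}
Apart from the term $\sigma v_x$, the speed $v_j$ enters
\eqref{eq:error} with the vector coefficient
\[
  B_j=\Big(-\frac12,\,0,\,0\Big)^T+\frac{1}{2d_j}\,(e_2,\,-e_1,\,-1)^T .
\]

Fix gains $k_1,k_2,k_3>0$ and write $z=e_2+k_3e_3$. The control law and
the Lyapunov function of \citet{KimOh} are
\begin{gather}
  \omega_c=\wrf+\frac{\vrf}{2}\Big(k_2z+\frac{\sin e_3}{k_3}\Big),
  \qquad
  v_c=\vrf\cos e_3-k_3e_3\omega_c+k_1e_1,\label{eq:law}\\
  V(e)=\frac{e_1^2+z^2}{2}+\frac{1-\cos e_3}{k_2}.\label{eq:V}
\end{gather}
Let $F$ be the right-hand side of \eqref{eq:error} when $\sigma=0$ and
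$(v_x,\omega)=(v_c,\omega_c)$. Then
\[
  F=\begin{pmatrix}
    z\omega_c-k_1e_1\\
    \vrf\sin e_3-e_1\omega_c\\
    -\frac12\vrf\,(k_2z+k_3^{-1}\sin e_3)
  \end{pmatrix},
  \qquad
  \nabla V=\begin{pmatrix}e_1\\z\\k_3z+k_2^{-1}\sin e_3\end{pmatrix}.
\]
In the scalar product of these vectors, the terms in $e_1z\omega_c$ and
in $\vrf z\sin e_3$ cancel, leaving
\begin{equation}\label{eq:VF}
  \nabla V\cdot F=-k_1e_1^2
  -\frac{\vrf}{2}\Big(k_2k_3z^2+\frac{\sin^2e_3}{k_2k_3}\Big).
\end{equation}

\subsection{The closed loop under time-varying slip}\label{sec:main}

The desired and the reference ground speeds of wheel $j$ are,
respectively,
\[
  u_j=v_c+d_j\omega_c,\qquad w_j=\vrf+d_j\wrf .
\]
The adaptive controller maintains estimates $\hat a_j$ of $a_j$. With
adaptation gains $\gamma_l,\gamma_r>0$, it is given by
\[
  \omega_j=\frac{\hat a_ju_j}{R},\qquad
  \dot{\hat a}_j=-\gamma_ju_j\,\nabla V\cdot B_j .
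\]
In terms of the estimation errors $\tilde a_j=\hat a_j-a_j$, the actual
ground speeds are
\begin{equation}\label{eq:vj}
  v_j=u_j+\frac{\tilde a_j}{a_j}u_j ,
\end{equation}
so the augmented error $e_a=(e_1,e_2,e_3,\tilde a_l,\tilde a_r)^T$
satisfies
\begin{equation}\label{eq:closed}
  \dot e=F+\sum_j\frac{\tilde a_j}{a_j}u_jB_j+(0,\sigma v_x,0)^T,
  \qquad
  \dot{\tilde a}_j=-\gamma_ju_j\,\nabla V\cdot B_j-\dot a_j .
\end{equation}
This is system (25) of \citet{Burghi21}. In their notation,
$(\gamma_l,\gamma_r)=(\gamma_1,\gamma_2)$ and
$(u_l,u_r)=(\Omega_2,\Omega_1)$. The terms containing $\sigma$ or
$\dot a_j$ form their $g+g_n$, and the others form their $f_a$.

\begin{assumption}\label{ass}
The numbers $b,k_1,k_2,k_3,\gamma_l,\gamma_r,\mu_1,\mu_2,M$ are
positive constants, and the following hold on $[0,\infty)$ for
$j\in\{l,r\}$:
\begin{enumerate}
\item $\vrf$ and $\wrf$ are continuous, $a_j$ is continuously
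  differentiable, and $\sigma$ is piecewise continuous;
\item $a_j\ge1$, $\vrf\ge\mu_1$, and $|2\vrf\pm b\,\wrf|\ge\mu_2$, that
  is, $|w_j|\ge\mu_2/2$;
\item $\vrf$, $|\wrf|$ and $a_j$ are at most $M$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, there are constants $\kappa\ge1$ and
$\lambda,\rho>0$, depending only on the constants listed there, with
the following property. Let $t_0\ge0$ and $0\le\delta\le\rho$. If
$\|e_a(t_0)\|\le\rho$ and
\begin{equation}\label{eq:delta}
  \max\{|\sigma(t)|,\,|\dot a_l(t)|,\,|\dot a_r(t)|\}\le\delta
  \qquad\text{for all }t\ge t_0,
\end{equation}
then the solution of \eqref{eq:closed} exists for all $t\ge t_0$ and
satisfies
\begin{equation}\label{eq:iss}
  \|e_a(t)\|\le
  \kappa\Big(\exp[-\lambda(t-t_0)]\,\|e_a(t_0)\|+\delta\Big).
\end{equation}
In particular, these solutions are uniformly ultimately bounded: if
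$\delta>0$, then for some $T$ with
$0\le T\le\lambda^{-1}\ln(\rho/\delta)$,
\begin{equation}\label{eq:uub}
  \|e_a(t)\|\le
  \begin{cases}
    2\kappa\exp[-\lambda(t-t_0)]\,\|e_a(t_0)\|,& t_0\le t<t_0+T,\\
    2\kappa\delta,& t\ge t_0+T.
  \end{cases}
\end{equation}
\end{theorem}

This contains Theorem~3.1 of \citet{Burghi21}. Items 1--3 of their
Assumption~1 imply Assumption~\ref{ass}, and their item~4 provides
\eqref{eq:delta}. Their conclusion is \eqref{eq:uub}, with
$\alpha=2\kappa$, $\gamma=\lambda$ and $u_b=2\kappa\delta$. Two points
that their statement leaves implicit are discussed in
Remarks~\ref{rem:local} and~\ref{rem:T}.

The proof has two steps. The first gives one differential inequality
that dissipates the pose error and another that dissipates the
estimation errors. The second adds them and integrates.

\subsection{Dissipation of the pose and estimation errors}
\label{sec:dissipation}

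Since $w_j$ is continuous and never vanishes, its sign
$s_j\in\{-1,1\}$ is constant. Define
\begin{equation}\label{eq:functions}
  V_a=V+\sum_j\frac{\tilde a_j^2}{2\gamma_ja_j},
  \qquad
  C=\sum_js_j\,\tilde a_j\,h_j,
  \qquad\text{where } h_j=e_1+d_je_3 .
\end{equation}
Here $V_a$ is the function that \citet{Burghi21} use for constant slip,
and $C$ is the cross term. To first order, $s_jh_j$ is the distance by
which wheel $j$ lags behind its reference position.

\begin{proposition}\label{prop}
Let Assumption~\ref{ass} and \eqref{eq:delta} hold, and put
$m=\mu_2/(2M)$. There are $c,K>0$, depending only on the constants in
Assumption~\ref{ass}, such that along \eqref{eq:closed}, whenever
$t\ge t_0$ and $\|e_a\|\le1$,
\begin{gather}
  c\|e_a\|^2\le V_a\le K\|e_a\|^2,\qquad |C|\le K\|e_a\|^2,
  \label{eq:size}\\
  \dot V_a\le-c\|e\|^2+K\delta\|e_a\|,\label{eq:dVa}\\
  \dot C\le-m\|e_a\|^2+K(\|e\|+\delta)\|e_a\|.\label{eq:dC}
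\end{gather}
Derivatives are taken away from the discontinuities of $\sigma$.
\end{proposition}

\begin{proof}
Write $O(X)$ for a quantity whose norm, for $\|e_a\|\le1$, is at most
$X$ times a number depending only on the constants in
Assumption~\ref{ass}. The quantities $u_j$, $v_j$, $v_x$, $\omega$ and
$B_j$ are $O(1)$, while $h_j$ and $\nabla V$ are $O(\|e\|)$. From
\eqref{eq:law} and \eqref{eq:closed},
\begin{equation}\label{eq:orders}
  u_j=w_j+O(\|e\|),\qquad \dot{\tilde a}_j=O(\|e\|+\delta).
\end{equation}

For $|e_3|\le1$ one has $e_3^2/4\le1-\cos e_3\le e_3^2/2$ and
$\sin^2e_3\ge e_3^2/4$. Moreover, the linear map
$e\mapsto(e_1,z,e_3)$ is invertible. Since $1\le a_j\le M$, this gives
\eqref{eq:size} for small $c$ and large $K$. Since $\vrf\ge\mu_1$, it
also turns \eqref{eq:VF} into $\nabla V\cdot F\le-c\|e\|^2$ for small
$c$.

When $V_a$ is differentiated along \eqref{eq:closed}, the terms
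$\pm(\tilde a_j/a_j)u_j\nabla V\cdot B_j$ cancel. Hence
\[
  \dot V_a=\nabla V\cdot F+\sigma v_xz
  -\sum_j\frac{\dot a_j}{\gamma_j}
  \Big(\frac{\tilde a_j}{a_j}+\frac{\tilde a_j^2}{2a_j^2}\Big)
  =\nabla V\cdot F+O(\delta\|e_a\|),
\]
which proves \eqref{eq:dVa}.

For the cross term, use \eqref{eq:error} with $v_j=v_x+d_j\omega$, and
then \eqref{eq:vj} with \eqref{eq:orders}:
\[
  \dot h_j=w_j-v_j+\vrf(\cos e_3-1)+e_2\omega
  =-\frac{w_j}{a_j}\,\tilde a_j+O(\|e\|).
\]
Because $s_j$ is constant and $s_jw_j=|w_j|$, it follows that
\[
  \dot C=\sum_js_j\big(\tilde a_j\dot h_j+\dot{\tilde a}_jh_j\big)
  =-\sum_j\frac{|w_j|}{a_j}\,\tilde a_j^2
  +O\big((\|e\|+\delta)\|e_a\|\big).
\]
Finally, $|w_j|/a_j\ge m$ and
$\sum_j\tilde a_j^2=\|e_a\|^2-\|e\|^2\ge\|e_a\|^2-\|e\|\,\|e_a\|$. This
proves \eqref{eq:dC} for large $K$.
\end{proof}

\subsection{Ultimate boundedness of the augmented error}
\label{sec:bound}

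\begin{proof}[Proof of Theorem~\ref{thm}]
With the constants of Proposition~\ref{prop}, set
\[
  U=NV_a+C,\qquad N=\frac{1+K+K^2/m}{c},\qquad L=(N+1)K .
\]
While $\|e_a\|\le1$, the bounds \eqref{eq:size} give
$\|e_a\|^2\le U\le L\|e_a\|^2$, and \eqref{eq:dVa} and \eqref{eq:dC}
give
\[
  \dot U\le-Nc\|e\|^2-m\|e_a\|^2+K\|e\|\,\|e_a\|+L\delta\|e_a\| .
\]
Apply $x\|e_a\|\le\frac m4\|e_a\|^2+x^2/m$ with $x=K\|e\|$ and with
$x=L\delta$. Since $Nc\ge K^2/m$, the result is
\[
  \dot U\le-\frac m2\|e_a\|^2+\frac{L^2\delta^2}{m}
  \le-2\lambda U+\frac{L^2\delta^2}{m},
  \qquad\text{with }\lambda=\frac{m}{4L}.
\]
Along a solution, $U$ is continuous and piecewise continuously
differentiable. Integrating over any interval $[t_0,t]$ on which
$\|e_a\|\le1$ therefore yields
\[
  \|e_a(t)\|^2\le L\exp[-2\lambda(t-t_0)]\,\|e_a(t_0)\|^2
  +\frac{2L^3}{m^2}\,\delta^2 .
\]
Thus \eqref{eq:iss} holds on such an interval, with
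$\kappa^2=\max\{1,\,L,\,2L^3/m^2\}$.

Now take $\rho=1/(4\kappa)$. The right-hand side of \eqref{eq:iss} is
then at most $1/2$, so there is no first time at which $\|e_a\|=1$. The
vector field in \eqref{eq:closed} is smooth in $e_a$ and piecewise
continuous in $t$, and the solution stays in the unit ball. It
therefore exists, and satisfies \eqref{eq:iss}, for all $t\ge t_0$.

To obtain \eqref{eq:uub}, let $T$ be the least nonnegative number with
$\exp(-\lambda T)\|e_a(t_0)\|\le\delta$. Then
$T\le\lambda^{-1}\ln(\rho/\delta)$. The sum in \eqref{eq:iss} is at
most twice its first term before time $t_0+T$, and at most $2\delta$
from then on.
\end{proof}

\begin{remark}\label{rem:local}
The original theorem is also local. Its restriction on $e_a(t_0)$
enters through Lemma~A.2 of \citet{Burghi21}, which is Lemma~9.2 of
\citet{Khalil}. Some restriction is unavoidable. If $\sigma=0$ and the
$a_j$ are constant, then $e_a=(0,-k_3n\pi,n\pi,0,0)^T$ is an
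equilibrium of \eqref{eq:closed} for every integer $n$, because $F$ and
$\nabla V$ vanish there. No single ultimate bound can therefore serve
all initial conditions.
\end{remark}

\begin{remark}\label{rem:T}
As in that lemma, the switching time $T$ depends on the solution. It
can be taken positive whenever $e_a(t_0)\ne0$. Indeed, if the proof
gives $T=0$, the second bound in \eqref{eq:uub} holds for all
$t\ge t_0$, and the first holds on a short interval by continuity,
since $2\kappa>1$. For $e_a(t_0)=0$ the value $T=0$ has to be allowed,
because the slip may move the error away from zero at once.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The ultimate boundedness theorem of \citet{Burghi21} follows from the
function $NV_a+\sum_js_j\tilde a_j(e_1+d_je_3)$ and one scalar
differential inequality. Under Assumption~\ref{ass}, and for small
initial error, lateral slip and longitudinal slip rates, the augmented
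error approaches exponentially a ball whose radius is proportional to
the bound on $|\sigma|$ and $|\dot a_j|$. This holds for every choice
of positive gains. The constants depend on the gains, but not on how
fast the reference input varies.

\end{document}
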